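\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\mt}[1]{\tilde{\mathbf{#1}}}
\newcommand{\Phat}{\hat{\mathbf{P}}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of the asymptotic convergence of two-level PFASST\\ for linear problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The parallel full approximation scheme in space and time (PFASST) iterates on $L$ time-steps at once.
Bolten, Moser and Speck proved that its two-level version converges for linear problems if the CFL number $\mu$ is small and, under further assumptions, if $\mu$ is large.
We give a short proof of both results that needs no eigenvalue perturbation theory.
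The iteration matrix is block triangular in time, so only a single time-step has to be examined.
For fixed spatial matrices and $k$ smoothing steps, the spectral radius is $\Oh(\mu^k)$ as $\mu\to0$, which improves the earlier bound $\Oh(\mu^{1/L})$.
It is $\Oh(\mu^{-\lfloor k/M\rfloor})$ as $\mu\to\infty$ if both levels use Gau\ss-Radau nodes with LU preconditioning, both spatial matrices are invertible, and $k$ is at least the number $M$ of fine nodes.
The constants and thresholds in these bounds do not depend on $L$.
\end{abstract}

\section{Introduction}

Once the spatial parallelism of an evolution problem is exhausted, additional processors can still be assigned to different time-steps.
The best-known method of this kind is Parareal~\cite{LMT}, which corrects concurrent fine solves by a cheap serial one.
PFASST, due to Emmett and Minion~\cite{EM}, replaces these solves by sweeps of spectral deferred corrections (SDC,~\cite{DGR}) on a hierarchy of levels.

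Bolten, Moser and Speck wrote two-level PFASST for linear problems as a multigrid iteration~\cite{BMS17}.
In~\cite{BMS18} they used this form to prove convergence in two limits of the CFL number $\mu$.
For $L$ time-steps and $M$ Gau\ss-Radau nodes, they bound the spectral radius of the iteration matrix by
\begin{itemize}
\item $c\mu^{1/L}$ for small $\mu$ \cite[Theorem~2]{BMS18}, and
\item $c/\mu$ for large $\mu$, given LU preconditioning, invertible spatial matrices and at least $M$ smoothing steps \cite[Theorem~3]{BMS18}.
\end{itemize}
Their proofs work with the matrices for all $L$ steps.
In each limit, the distances of the smoother and of the coarse-grid correction from their limit matrices are computed explicitly.
The eigenvalues are then located by Jordan block perturbation theory in the first case and by Elsner's theorem in the second.

The closest later work known to us is that of Gander, Lunet, Ruprecht and Speck~\cite{GLRS}, who treat PFASST for the scalar test equation by generating functions.
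At a fixed time-step, their bound \cite[Theorem~2.8]{GLRS} decays like a polynomial times a power of the norm of one diagonal block.
A rate independent of $L$ is thus implicit in their analysis.
For a single time-step, where PFASST becomes multi-level SDC, Kremling and Speck~\cite[Theorem~3.1]{KS} proved a contraction factor $\Oh(\Delta t)$, even for nonlinear problems.

\bigskip

In this paper, we derive both theorems of~\cite{BMS18} from one observation: the iteration matrix has the same eigenvalues for $L$ time-steps as for one.
For one time-step, the matrix is a smooth function of $\mu$ near $\mu=0$ and, under the assumptions above, of $1/\mu$ near $\mu=\infty$, and it vanishes at both points.
The complete argument consists of Lemma~\ref{lem:one} and the few lines proving Theorems~\ref{th:zero} and~\ref{th:inf}.

The ingredients are not new.
Reading off a spectral radius from the diagonal block is standard for waveform relaxation on finite time intervals, see Janssen and Vandewalle~\cite{JV}.
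Triangular preconditioners with a nilpotent stiff limit are due to van der Houwen and de Swart~\cite{HS} and, for SDC, to Weiser~\cite{W}.
This nilpotency and the rescaling by $1/\mu$ are also used in~\cite{BMS18}.
We have not examined the full text of Moser's thesis~\cite{Mo}, which discusses computed spectral radii of PFASST and may contain related observations.
Our contribution is the shorter proof and the stronger bounds it yields.
We first recall the iteration matrix, then treat the two limits, and finally discuss the role of $L$.

\section{PFASST as a multigrid iteration}

We use the setting of~\cite{BMS18}, and theorem and section numbers of that paper refer to its arXiv version.
The problem is a linear autonomous system in $\mathbb{C}^N$.
Its matrix, multiplied by the step size $\Delta t$, is written as $\mu\m{A}$.
The matrix $\m{A}\in\mathbb{C}^{N\times N}$ stays fixed while the CFL number $\mu>0$ varies.

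\subsection{Collocation and SDC}

Scale a time-step to $[0,1]$ and let $0<\tau_1<\dots<\tau_M=1$ be the Gau\ss-Radau nodes, with Lagrange polynomials $\ell_1,\dots,\ell_M$.
The quadrature matrix $\m{Q}$ has the entries $q_{m,j}=\int_0^{\tau_m}\ell_j(s)\,ds$.
Collocation on this step leads to a linear system with matrix $\m{I}-\mu\m{Q}\otimes\m{A}$.
An SDC sweep is a Richardson step for this system with preconditioner $\m{I}-\mu\m{Q}_\Delta\otimes\m{A}$, where $\m{Q}_\Delta$ is lower triangular.

The \emph{LU trick}~\cite{W} takes $\m{Q}_\Delta=\m{U}^T$ from the factorization $\m{Q}^T=\m{L}\m{U}$.
With $\m{V}=\m{L}^T$, this means that
\begin{equation}\label{eq:lu}
  \m{Q}=\m{Q}_\Delta\m{V},\qquad \m{Q}_\Delta\ \text{invertible},\qquad \m{V}\ \text{upper triangular with unit diagonal}.
\end{equation}

\begin{remark}
The existence of~\eqref{eq:lu} is presupposed in~\cite{BMS18} and is known~\cite{HoS}.
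For completeness, we check that every leading $r\times r$ block of $\m{Q}$ is invertible, which is all that Gaussian elimination requires.
Let $v\in\mathbb{R}^r$ be in the kernel of this block and put $p=\sum_{j\le r}v_j\ell_j$.
Then $\int_0^t p$ vanishes at $t=0,\tau_1,\dots,\tau_r$, so $p$ has $r$ distinct zeros in $(0,\tau_r)$ by Rolle's theorem.
It also vanishes at $\tau_{r+1},\dots,\tau_M$.
Since $\deg p<M$, we get $p=0$ and $v=0$.
\end{remark}

\subsection{The composite problem and PFASST}

Let $\m{E}\in\mathbb{R}^{L\times L}$ be the lower shift matrix, and let $\m{H}\in\mathbb{R}^{MN\times MN}$ copy the value at the last node to all nodes.
A tilde marks the corresponding objects on a coarse level with $\tilde M$ nodes and $\tilde N$ spatial unknowns.
The system matrix for $L$ steps, the fine Jacobi-type preconditioner and the coarse Gau\ss-Seidel-type preconditioner are
\begin{align*}
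  \m{C} &= \m{I}_L\otimes(\m{I}-\mu\m{Q}\otimes\m{A})-\m{E}\otimes\m{H},\\
  \Phat &= \m{I}_L\otimes(\m{I}-\mu\m{Q}_\Delta\otimes\m{A}),\\
  \mt{P} &= \m{I}_L\otimes(\m{I}-\mu\mt{Q}_\Delta\otimes\mt{A})-\m{E}\otimes\mt{H}.
\end{align*}
Restriction and interpolation act on each time-step separately.
They have the form $\m{T}_F^C=\m{I}_L\otimes\m{R}$ and $\m{T}_C^F=\m{I}_L\otimes\m{J}$, where $\m{R}$ and $\m{J}$ are fixed matrices of sizes $\tilde M\tilde N\times MN$ and $MN\times\tilde M\tilde N$.

One PFASST iteration is a coarse-grid correction followed by $k\ge1$ smoothing steps.
Its iteration matrix, which is the subject of the theorems in~\cite{BMS18}, is
\begin{equation}\label{eq:T}
  \m{T}_L(\mu,k)=\bigl(\m{I}-\Phat^{-1}\m{C}\bigr)^k\bigl(\m{I}-\m{T}_C^F\mt{P}^{-1}\m{T}_F^C\m{C}\bigr).
\end{equation}
The iteration converges from every initial guess if $\rho(\m{T}_L(\mu,k))<1$.
The condition $\mt{H}\m{R}=\m{R}\m{H}$ is imposed in~\cite{BMS17,BMS18} to identify~\eqref{eq:T} with the algorithm as originally formulated.
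Our estimates do not use it.

\subsection{Reduction to one time-step}

For $L=1$, the smoother and the coarse-grid correction in~\eqref{eq:T} are
\begin{equation}\label{eq:SK}
\begin{aligned}
  \m{S} &= \m{I}-(\m{I}-\mu\m{Q}_\Delta\otimes\m{A})^{-1}(\m{I}-\mu\m{Q}\otimes\m{A}),\\
  \m{K} &= \m{I}-\m{J}(\m{I}-\mu\mt{Q}_\Delta\otimes\mt{A})^{-1}\m{R}(\m{I}-\mu\m{Q}\otimes\m{A}).
\end{aligned}
\end{equation}
We fix an induced norm $\|\cdot\|$ for matrices of this size.

\begin{lemma}\label{lem:one}
Suppose that the two inverses in~\eqref{eq:SK} exist.
Then, for every $L$, the matrix $\m{T}_L(\mu,k)$ is defined and has the same eigenvalues as $\m{S}^k\m{K}$.
In particular,
\[
  \rho\bigl(\m{T}_L(\mu,k)\bigr)=\rho(\m{S}^k\m{K})\le\|\m{S}^k\|\,\|\m{K}\|.
\]
\end{lemma}

\begin{proof}
Partition all matrices by time-steps.
Then $\m{C}$, $\Phat$, $\mt{P}$, $\m{T}_F^C$ and $\m{T}_C^F$ are block lower triangular, and $\m{E}$ contributes nothing to their diagonal blocks.
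The diagonal blocks of $\Phat$ and $\mt{P}$ are invertible by assumption, hence so are $\Phat$ and $\mt{P}$.
Sums, products and inverses preserve the block triangular form and act on each diagonal block separately.
Thus $\m{T}_L(\mu,k)$ is block lower triangular, and all its diagonal blocks equal $\m{S}^k\m{K}$.
\end{proof}

Beyond this, we need only two facts from calculus.
Matrix inversion is smooth on the open set of invertible matrices.
A smooth matrix function of $x$ is bounded near $x=0$, and it is $\Oh(|x|)$ if it vanishes at $x=0$.

\section{The non-stiff limit}

For small $\mu$, no assumption on the nodes, the preconditioners or the spatial matrices is needed.

\begin{theorem}\label{th:zero}
For every $k\ge1$ there are $c,\mu_0>0$, independent of $L$, such that
\[
  \rho\bigl(\m{T}_L(\mu,k)\bigr)\le c\mu^k\qquad\text{for all } 0<\mu<\mu_0 \text{ and all } L.
\]
In particular, PFASST converges for all sufficiently small $\mu$.
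\end{theorem}

\begin{proof}
At $\mu=0$, both matrices inverted in~\eqref{eq:SK} are identities.
So $\m{S}$ and $\m{K}$ are defined and smooth near $\mu=0$, and $\m{S}$ vanishes at that point.
Hence $\|\m{S}\|=\Oh(\mu)$ and $\|\m{K}\|=\Oh(1)$.
Neither matrix involves $L$, and Lemma~\ref{lem:one} gives the claim.
\end{proof}

Since $\mu\le\mu^{1/L}$ for $\mu\le1$, the case $k=1$ implies \cite[Theorem~2]{BMS18}.

\section{The stiff limit}

For large $\mu$ we repeat the argument in the variable $1/\mu$.
Here it is the $M$th power of the smoother that vanishes in the limit.

\begin{theorem}\label{th:inf}
Let $\m{Q}_\Delta$ be given by the LU trick~\eqref{eq:lu}, and let $\mt{Q}_\Delta$ be invertible, as it is for the LU trick on the coarse level.
Let $\m{A}$ and $\mt{A}$ be invertible.
For every $k\ge M$ there are $c,\mu_\infty>0$, independent of $L$, such that
\[
  \rho\bigl(\m{T}_L(\mu,k)\bigr)\le c\mu^{-\lfloor k/M\rfloor}\qquad\text{for all } \mu>\mu_\infty \text{ and all } L.
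\]
In particular, PFASST converges for all sufficiently large $\mu$.
\end{theorem}

\begin{proof}
With $\eps=1/\mu$, cancelling $\mu$ in~\eqref{eq:SK} gives
\begin{align*}
  \m{S} &= \m{I}-(\eps\m{I}-\m{Q}_\Delta\otimes\m{A})^{-1}(\eps\m{I}-\m{Q}\otimes\m{A}),\\
  \m{K} &= \m{I}-\m{J}(\eps\m{I}-\mt{Q}_\Delta\otimes\mt{A})^{-1}\m{R}(\eps\m{I}-\m{Q}\otimes\m{A}).
\end{align*}
Both inverses exist at $\eps=0$, so these expressions are defined and smooth near $\eps=0$.
By~\eqref{eq:lu}, the value of $\m{S}$ at $\eps=0$ is $(\m{I}_M-\m{V})\otimes\m{I}_N$.
As $\m{I}_M-\m{V}$ is strictly upper triangular, $\m{S}^M$ vanishes there.
Hence $\|\m{S}^M\|=\Oh(\eps)$, while $\|\m{S}\|$ and $\|\m{K}\|$ are $\Oh(1)$.
Writing $k=qM+r$ with $0\le r<M$, we obtain from Lemma~\ref{lem:one}
\[
  \rho\bigl(\m{T}_L(\mu,k)\bigr)\le\|\m{S}^M\|^q\,\|\m{S}\|^r\,\|\m{K}\|=\Oh(\eps^q),
\]
where the right-hand side does not involve $L$.
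\end{proof}

Since $\lfloor k/M\rfloor\ge1$, this implies \cite[Theorem~3]{BMS18}, and both convergence theorems are proved.
We record two by-products of the last argument.

\begin{remark}\label{rem:norm}
For fixed $L$, the same proof bounds the norm of the full matrix.
Multiplying $\m{C}$, $\Phat$ and $\mt{P}$ by $\eps$ leaves~\eqref{eq:T} unchanged, and the terms containing $\m{E}$ then vanish at $\eps=0$.
Under the assumptions of Theorem~\ref{th:inf}, the smoother and the coarse-grid correction in~\eqref{eq:T} are therefore smooth near $\eps=0$, where the former equals $\m{I}_L\otimes(\m{I}_M-\m{V})\otimes\m{I}_N$.
It follows as above that $\|\m{T}_L(\mu,k)\|=\Oh(\mu^{-\lfloor k/M\rfloor})$ in any norm, with a constant that may depend on $L$.
\end{remark}

The condition $k\ge M$ can be dropped if only space is coarsened, as in the experiments of~\cite{BMS18}.

\begin{corollary}\label{cor:space}
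Let $\m{Q}_\Delta=\mt{Q}_\Delta$ be given by the LU trick, let $\m{R}=\m{I}_M\otimes\m{R}_A$ and $\m{J}=\m{I}_M\otimes\m{J}_A$, and let $\m{A}$ and $\mt{A}$ be invertible.
Then, for every $k\ge1$ and uniformly in $L$,
\[
  \rho\bigl(\m{T}_L(\mu,k)\bigr)=\Oh(\mu^{-1/p})\quad\text{as }\mu\to\infty,\qquad\text{where } p=\lceil M/k\rceil.
\]
\end{corollary}

\begin{proof}
As before, $\m{S}$ and $\m{K}$ are smooth near $\eps=0$.
Their values there, $(\m{I}_M-\m{V})\otimes\m{I}_N$ and $\m{I}-\m{V}\otimes(\m{J}_A\mt{A}^{-1}\m{R}_A\m{A})$, commute.
Since $kp\ge M$, the matrix $(\m{S}^k\m{K})^p$ vanishes at $\eps=0$.
Thus $\rho(\m{S}^k\m{K})^p\le\|(\m{S}^k\m{K})^p\|=\Oh(\eps)$, and Lemma~\ref{lem:one} applies.
\end{proof}

\section{The number of time-steps}

If the time interval is extended at fixed $\mu$, Lemma~\ref{lem:one} shows that the eigenvalues do not change.
If a fixed interval is divided into more steps, with the spatial problem unchanged, then $\mu$ is proportional to $1/L$, and Theorem~\ref{th:zero} gives $\rho(\m{T}_L(\mu,k))=\Oh(L^{-k})$.

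This corrects a comment in \cite[Section~5.1]{BMS18}.
There, a theorem on the infinite block Toeplitz operator is taken to imply that the spectral radii of the finite matrices tend to one.
In fact they tend to zero.
The theorem on the infinite operator is a separate statement and is not affected.

The growth of iteration counts with $L$ observed in~\cite{BMS18} is consistent with this, because the spectral radius describes only the eventual rate.
For example, take $\mu=0$ and $\m{R}=\m{I}_M\otimes\m{R}_A$, and let $w\neq0$ satisfy $\m{R}_Aw=0$.
Let $x_l$ be the vector that equals $w$ at every node of step $l$ and is zero elsewhere, with $x_l=0$ for $l>L$.
Then $\m{C}x_l=x_l-x_{l+1}$ is annihilated by the restriction, so the coarse-grid correction leaves $x_l$ unchanged.
The smoother is $\m{E}\otimes\m{H}$ and maps $x_l$ to $x_{l+1}$.
The error $x_1$ therefore keeps its maximum norm for $n$ iterations whenever $nk<L$, although the spectral radius is zero.

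\section{Summary and discussion}

For linear problems, two-level PFASST has the same eigenvalues as two-level SDC on one time-step.
Both convergence theorems of~\cite{BMS18} then follow by evaluating the matrices~\eqref{eq:SK} at $\mu=0$ and $\mu=\infty$.
No explicit resolvent identities, Jordan forms or eigenvalue perturbation theorems are needed.
The resulting bounds are uniform in $L$, and the non-stiff exponent improves from $1/L$ to $k$.

As in~\cite{BMS18}, the results are asymptotic in $\mu$, and their constants depend on $k$, the quadrature, the spatial matrices and the transfer operators.
They do not cover intermediate CFL numbers, and they do not give iteration counts that are uniform in $L$.
The latter question depends on the blocks below the diagonal, for which estimates such as those of~\cite{GLRS} are needed.

\end{document}
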